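\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}

\begin{document}
\title{On minimum contrast estimators for Gegenbauer random fields with unknown singularity locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The article studies simultaneous estimation of the singularity locations and long-range dependence parameters of Gaussian Gegenbauer random fields. A minimum contrast estimator of all parameters is shown to be asymptotically normal and efficient. The result holds for all long-range dependence parameters $d_i\in(0,1/2)$, in every dimension $r\ge2$, and for rectangles whose sides grow at arbitrary rates. On a $T\times T$ grid the locations are estimated at the rate $T^{3/2}$ with asymptotic variances $(1-2d_i)/d_i^2$, and both the rate and the constants are optimal. The central limit theorem of Espejo, Leonenko, Olenko and Ruiz-Medina for the Ibragimov contrast is extended from $(0,1/4)^2$ to $(0,1/2)^2$ and from known to estimated locations. Without the edge correction their estimator is still asymptotically normal, and its bias is computed.
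\end{abstract}

\section{Introduction}
Cyclical long-range dependence is described by two kinds of parameters. The locations of the spectral singularities give the periods of the cycles, and the exponents of the singularities determine how slowly the cycles lose their coherence. The standard model for time series is the Gegenbauer process of \citet{Gray}. Its spatial version was introduced by \citet{Espejo14}.

\citet{Espejo15} applied minimum contrast estimators (MCEs) of the Ibragimov type, see \citet{Anh}, to Gegenbauer random fields on a $T\times T$ grid. Their main result, Theorem~2 of that paper, gives asymptotic normality of an MCE of the exponents $(d_1,d_2)$. It treats the locations as known, requires $(d_1,d_2)\in(0,1/4)^2$, and uses the edge correction of \citet{Guyon}. The authors left four problems open: simultaneous estimation of locations and exponents, the full range $(0,1/2)^2$, domains that grow non-uniformly, and the role of the edge correction. \citet{Alomari17} later developed the theory of Ibragimov estimators for tapered data. These contrasts use a weight function matched to the singularities, and they do not estimate the locations. Lattice models with singularities at zero frequency were studied by \citet{Boissy} and \citet{Beran}.

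Unknown locations have mostly been considered for time series. \citet{Chung} studied the conditional sum of squares method. \citet{Giraitis} proved that a Whittle estimator of the location is $n$-consistent, without obtaining its limit law. \citet{McCoy} proposed a demodulated Whittle likelihood and stressed that the problem is non-regular. The semiparametric estimator of \citet{Hidalgo} is asymptotically normal at a rate slower than $n$. \citet{Alomari20} and \citet{Ayache} proved consistency and asymptotic normality of simultaneous estimators built from filter transforms of continuous-time processes. We know of no limit theorem or efficiency bound for the locations in a Gegenbauer random field.

This article solves the four problems above. Its main finding is that, for fields, estimation of the locations is a regular problem. One line of $n$ observations carries Fisher information asymptotic to $n^2d^2/(1-2d)$ about its location, and a field contains many such lines. This leads to a normal limit at the rate $T^{3/2}$. A similar effect is known for unit roots of spatial autoregressions, see \citet{Bhatta}.

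Section~2 defines the model. The main results, Theorems~\ref{th1} and~\ref{th2}, are stated in Section~3 and proved in Section~4. Section~5 evaluates the edge effect in an example, and Section~6 lists some open questions. The classical results used in the proofs are stated in the Appendix as \textbf{R1}--\textbf{R6}.

The letters $C$ and $c$ stand for positive constants that do not depend on the sample size and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Integrals without limits are over $[-\pi,\pi]^k$ for the appropriate $k$, and $\hat\varphi(\bt)=(2\pi)^{-k}\int e^{\ii\bt\cdot\bl}\varphi(\bl)\,d\bl$ are the Fourier coefficients of a function $\varphi$.

\section{Gegenbauer random fields}
Let $r\ge2$, and let $B_i$ be the backward shift in the $i$th coordinate of $\mathbb Z^r$. The Gegenbauer random field is the stationary linear field defined by
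\[
\prod_{i=1}^r\bigl(1-2\cos\nu_i\,B_i+B_i^2\bigr)^{d_i}Y_{\bt}=\varepsilon_{\bt},\qquad \bt\in\mathbb Z^r,
\]
where $0<d_i<1/2$, $0<\nu_i<\pi$, and the $\varepsilon_{\bt}$ are independent $\mathcal N(0,\sigma_\varepsilon^2)$ variables. Gaussianity is also part of condition A1 in \citet{Espejo15}. For $\tau=(d,\nu)$ put
\[
\ell_\nu(\lambda)=-2\log|2\cos\lambda-2\cos\nu|,\qquad
g_\tau(\lambda)=e^{d\ell_\nu(\lambda)}=\Bigl|4\sin\frac{\lambda-\nu}2\sin\frac{\lambda+\nu}2\Bigr|^{-2d}.
\]
The full parameter is $\bth=(s,d_1,\nu_1,\dots,d_r,\nu_r)$, where $s=\log\sigma^2_\varepsilon$. With $\tau_i=(d_i,\nu_i)$, the spectral density and the auto-covariance function are
\[
f_{\bth}(\bl)=\frac{e^s}{(2\pi)^r}\prod_{i=1}^rg_{\tau_i}(\lambda_i),\qquad
\gamma(\bt)=e^s\prod_{i=1}^r\hat g_{\tau_i}(t_i).
\]

The field is observed at the sites $0\le t_i<n_i$, $i=1,\dots,r$. There are $N=n_1\cdots n_r$ sites, and they form $m_i=N/n_i$ lines parallel to the $i$th axis. The vector $\mathbf Y$ of observations has the law $P_{\bth}$ with covariance matrix
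\begin{equation}\label{kron}
V(\bth)=e^s\,\Sigma_{n_1}(\tau_1)\otimes\dots\otimes\Sigma_{n_r}(\tau_r),\qquad
\Sigma_n(\tau)=\bigl(\hat g_\tau(j-k)\bigr)_{j,k=0}^{n-1}.
\end{equation}
True values carry the subscript $0$. Unless stated otherwise, probabilities and expectations refer to $P_{\bth_0}$.

\section{Asymptotic properties of MCEs}
Let $\Theta\subset\mathbb R\times((0,1/2)\times(0,\pi))^r$ be any product of compact intervals that contains $\bth_0$ in its interior. To estimate all parameters at once we use the Gaussian likelihood contrast
\[
\mathcal U(\bth)=\log\det V(\bth)+\mathbf Y^{\top}V(\bth)^{-1}\mathbf Y .
\]
It needs no weight function or edge correction. By \eqref{kron}, its evaluation requires inverting only $r$ Toeplitz matrices, of orders $n_1,\dots,n_r$. Let $\hat{\bth}$ be any measurable global minimizer of $\mathcal U$ on $\Theta$. Put $J(\nu)=2(\pi^2/3-\pi\nu+\nu^2)$ and
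\begin{align*}
\mathsf R&=\sqrt N\,\diag\bigl(1,\ 1,\sqrt{n_1},\ \dots,\ 1,\sqrt{n_r}\bigr),\\
\mathcal I&=\diag\Bigl(\frac12,\ J(\nu_{10}),\frac{d_{10}^2}{1-2d_{10}},\ \dots,\ J(\nu_{r0}),\frac{d_{r0}^2}{1-2d_{r0}}\Bigr).
\end{align*}
The quantity $J(\nu)$ is the information about $d$ found for time series by \citet{Chung}. For $h\in\mathcal H=\mathsf R(\Theta-\bth_0)$ let $Z(h)=dP_{\bth_0+\mathsf R^{-1}h}/dP_{\bth_0}$.

\begin{theorem}\label{th1}
Let $r\ge2$ and $\min_in_i\to\infty$. Then
\begin{itemize}
\item[(a)] the model is locally asymptotically normal: there are random vectors $\Delta\toD\mathcal N(0,\mathcal I)$ such that, for every fixed $h$,
\[
\log Z(h)=h^\top\Delta-\tfrac12h^\top\mathcal Ih+o_P(1);
\]
\item[(b)] $\mathsf R(\hat{\bth}-\bth_0)=\mathcal I^{-1}\Delta+o_P(1)\toD\mathcal N(0,\mathcal I^{-1})$, and all moments converge;
\item[(c)] $\hat{\bth}$ is a best regular estimator. Every sequence of estimators $\tilde{\bth}$ satisfies, for each coordinate $j$,
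\[
\lim_{K\to\infty}\liminf_{\min n_i\to\infty}\ \sup_{|\mathsf R(\bth-\bth_0)|\le K}E_{\bth}\bigl(\mathsf R(\tilde{\bth}-\bth)\bigr)_j^2\ge\mathcal I_{jj}^{-1}.
\]
\end{itemize}
\end{theorem}

In particular, on a $T\times T$ grid
\[
T^{3/2}(\hat\nu_i-\nu_{i0})\toD\mathcal N\Bigl(0,\frac{1-2d_{i0}}{d_{i0}^2}\Bigr),\qquad
T(\hat d_i-d_{i0})\toD\mathcal N\Bigl(0,\frac1{J(\nu_{i0})}\Bigr),\qquad i=1,2,
\]
jointly and with independent limits. As $\mathcal I$ is diagonal, the exponents are estimated as accurately as if the locations were known.

We now turn to the estimators of \citet{Espejo15}. Let $r=2$ and $n_1=n_2=T$. The periodogram and the unbiased periodogram are
\[
I_T(\bl)=\frac1{(2\pi T)^2}\sum_{\bs,\bt}Y_{\bs}Y_{\bt}e^{\ii(\bs-\bt)\cdot\bl},\qquad
I^*_T(\bl)=\frac1{(2\pi)^2}\sum_{\bs,\bt}\frac{Y_{\bs}Y_{\bt}e^{\ii(\bs-\bt)\cdot\bl}}{(T-|s_1-t_1|)(T-|s_2-t_2|)} .
\]
We use $T$ points per side rather than $T+1$, so that each sample covariance in $I_T^*$ is divided by its exact number of terms. The weight functions are those of \citet{Espejo15}:
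\begin{equation}\label{weight}
w_{\bnu}(\bl)=|\lambda_1^2-\nu_1^2|^{a_1}|\lambda_2^2-\nu_2^2|^{a_2}w_0(\bl),\qquad a_1,a_2>1,
\end{equation}
where $w_0\in C^2([-\pi,\pi]^2)$ is a fixed positive function with $w_0(-\bl)=w_0(\bl)$. Put
\[
\bell_{\bnu}(\bl)=(\ell_{\nu_1}(\lambda_1),\ell_{\nu_2}(\lambda_2))^\top,\qquad
\Lambda_{\bnu}(\bd)=\log\int e^{\bd\cdot\bell_{\bnu}}w_{\bnu},\qquad
\Psi_{\bnu,\bd}=e^{\bd\cdot\bell_{\bnu}-\Lambda_{\bnu}(\bd)}.
\]
Given an estimator $\tilde{\bnu}\in(0,\pi)^2$ of the locations, let $\tilde{\bd}^*_T$ and $\tilde{\bd}_T$ minimize, respectively,
\[
-\int I_T^*\,w_{\tilde{\bnu}}\log\Psi_{\tilde{\bnu},\bd}\qquad\text{and}\qquad-\int I_T\,w_{\tilde{\bnu}}\log\Psi_{\tilde{\bnu},\bd}
\]
over $\bd\in[0,1/2]^2$. Let $\bphi_{\bnu}=w_{\bnu}\,(\bell_{\bnu}-\nabla\Lambda_{\bnu}(\bd_0))$. We omit subscripts that equal the true values and define
\[
\mathbf S=\nabla^2\Lambda(\bd_0)\int fw,\qquad \mathbf A=8\pi^2\int f^2\bphi\bphi^\top,
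\]
\begin{equation}\label{bias}
b(\varphi)=-\frac1{(2\pi)^2}\sum_{\bt\in\mathbb Z^2}(|t_1|+|t_2|)\,\gamma(\bt)\int\varphi(\bl)\cos(t_1\lambda_1)\cos(t_2\lambda_2)\,d\bl .
\end{equation}
Up to the sign of $\mathbf S$, the two matrices are those of \citet{Espejo15}.

\begin{theorem}\label{th2}
Let $\bd_0\in(0,1/2)^2$ and $\tilde{\bnu}-\bnu_0=O_P(T^{-1-\epsilon})$ for some $\epsilon>0$. Then the series $b(\bphi)$ converges absolutely and, as $T\to\infty$,
\begin{itemize}
\item[(a)] $T(\tilde{\bd}^*_T-\bd_0)\toD\mathcal N_2(0,\mathbf S^{-1}\mathbf A\mathbf S^{-1})$;
\item[(b)] $T(\tilde{\bd}_T-\bd_0)\toD\mathcal N_2(\mathbf S^{-1}b(\bphi),\mathbf S^{-1}\mathbf A\mathbf S^{-1})$.
\end{itemize}
\end{theorem}

The limit theorem of \citet{Espejo15} is the case $\tilde{\bnu}=\bnu_0$, $\bd_0\in(0,1/4)^2$ of part (a). By Theorem~\ref{th1}, one may also take $\tilde{\bnu}=\hat{\bnu}$. Part (b) shows that the edge correction is not needed for normality. Section~5 shows that it is needed for correct centring, as in the short-memory case treated by \citet{Guyon}.

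Notice that $\hat{\bd}$ is strictly more accurate than $\tilde{\bd}_T^*$ for every weight \eqref{weight}. Indeed, $\mathbf p=\mathbf S^{-1}f\bphi$ satisfies $\int\mathbf p\bell^\top=\Id$. The matrix Cauchy--Schwarz inequality and \eqref{ell} below give
\[
\mathbf S^{-1}\mathbf A\mathbf S^{-1}=8\pi^2\int\mathbf p\mathbf p^\top\ge8\pi^2\Bigl(\int\bell\bell^\top\Bigr)^{-1}=\diag\bigl(J(\nu_{10})^{-1},J(\nu_{20})^{-1}\bigr).
\]
The difference is positive definite, because $\mathbf p$ is bounded and no non-zero linear combination of the components of $\bell$ is bounded.

\section{Proofs}
Lemmas~\ref{l1}--\ref{l4} are used for Theorem~\ref{th1}, and Lemmas~\ref{l5} and~\ref{l6} for Theorem~\ref{th2}. In statements about a single axis we drop its index and write $g=g_\tau$, $\Sigma=\Sigma_n(\tau)$. Here $\tau$ ranges over a compact rectangle $\mathcal K\subset(0,1/2)\times(0,\pi)$, and $n$ is sufficiently large.

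Let $\delta(\lambda)$ be the distance from $\lambda$ to $\{\pm\nu\}$ on the circle. Uniformly on $\mathcal K$ we have $g\asymp\delta^{-2d}$, and hence
\begin{equation}\label{avg}
\frac1u\int_{-u}^{u}g(x+y)\,dy\asymp(\delta(x)+u)^{-2d},\qquad0<u\le\pi .
\end{equation}
The Fej\'er kernel $F_n(y)=\sin^2(ny/2)/(n\sin^2(y/2))$ is at most $Cn(1+n|y|)^{-2}$, and is at least $cn$ for $|y|\le1/n$. Summing \eqref{avg} over dyadic values of $u$, we get
\begin{equation}\label{fej}
\int F_n(y)g(x+y)\,dy\asymp(\delta(x)+1/n)^{-2d},\qquad
\int\frac{g(x+y)}{|y|+1/n}\,dy\le Cg(x)\log n .
\end{equation}

Put $\mathbf e(\lambda)=(e^{\ii j\lambda})_{j=0}^{n-1}$ and $\mathbf v=\Sigma^{-1/2}\mathbf e$. For real functions $\psi$ and integers $a,b\ge0$ define
\[
M(\psi)=\frac1{2\pi}\int\mathbf v\mathbf v^*\psi g,\qquad
M_{ab}=\Sigma^{-1/2}(\partial_d^a\partial_\nu^b\Sigma)\Sigma^{-1/2}.
\]
The components of $\mathbf v$ are orthonormal in $L_2(g\,d\lambda/2\pi)$. Thus $M(\psi)$ is a compression of the operator of multiplication by $\psi$, and
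\begin{equation}\label{comp}
\|M(\psi)\|\le\sup|\psi|,\qquad\|M(\psi)\|_2^2\le\frac1{2\pi}\int\psi^2|\mathbf v|^2g,\qquad\|M(\psi)\|_1\le\frac1{2\pi}\int|\psi||\mathbf v|^2g .
\end{equation}
The function $\partial_\nu g$ is not integrable, so \eqref{comp} cannot be applied to $M_{01}$ directly.

\begin{lemma}\label{l1}
The matrix $\Sigma$ is infinitely differentiable in $(d,\nu)\in(-\infty,1/2)\times(0,\pi)$, and it and its derivatives are analytic in $d$. Uniformly on $\mathcal K$, for $a+b\le3$,
\begin{gather*}
\|M_{a0}\|\le C\log^an,\qquad\|M_{a0}\|_2\le C\sqrt n,\qquad\|M_{ab}\|_2\le Cn^b\log^an\quad(b\ge1),\\
\|M_{01}\|_1\le Cn\log n,\qquad\|M_{03}\|_1\le Cn^3 .
\end{gather*}
\end{lemma}

\begin{proof}
We start with a weighted polynomial inequality of the kind studied by \citet{MT}. Let $\chi$ be an even smooth function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The kernel $W(y)=\sum_j\chi(j/n)e^{\ii jy}$ reproduces trigonometric polynomials $p$ of degree at most $n$. Summation by parts gives $|W^{(k)}(y)|\le Cn^{k+1}(1+n|y|)^{-2}$ for $k\le3$. Also, $1/g(\lambda-y)\le C(\delta(\lambda)+1/n)^{2d}(1+n|y|)$. By the Cauchy--Schwarz inequality,
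\[
|p^{(k)}(\lambda)|^2\le\int\frac{|W^{(k)}(y)|^2}{g(\lambda-y)}\,dy\int|p|^2g\le Cn^{2k+1}(\delta(\lambda)+1/n)^{2d}\int|p|^2g .
\]
Taking $p=\mathbf x^*\mathbf v$ with $|\mathbf x|=1$, we obtain
\begin{equation}\label{pt}
|\mathbf v^{(k)}(\lambda)|^2\le Cn^{2k+1}(\delta(\lambda)+1/n)^{2d}.
\end{equation}

Put $\eta(\lambda)=\chi(n(|\lambda|-\nu))$. Substituting $\lambda=\pm(\nu+x)$ on the support of $\eta$ gives
\begin{equation}\label{split}
2\pi\Sigma=\int\mathbf e\mathbf e^*(1-\eta)g+\sum_\pm\int(\mathbf e\mathbf e^*)(\pm(\nu+x))\,\Bigl|4\sin\frac x2\sin\Bigl(\nu+\frac x2\Bigr)\Bigr|^{-2d}\chi(nx)\,dx .
\end{equation}
The singularity no longer moves with $\nu$, so both terms can be differentiated under the integral sign. The same formula with a fixed narrow cut-off proves the first assertion for every $n$.

For the first term, $\partial_d^a\partial_\nu^b[(1-\eta)g]=\psi g$, where $\psi=0$ on $\{\delta<1/n\}$ and $|\psi|\le C(1+|\log\delta|)^a\delta^{-b}$. By \eqref{pt}, $|\mathbf v|^2g\le Cn$ on $\{\delta\ge1/n\}$. Hence \eqref{comp} gives all the stated bounds for this term.

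The contribution of the second term to $M_{ab}$ is a sum of integrals of rank-one matrices $\mathbf v^{(k)}\mathbf v^{(l)*}$ with $k+l\le b$. By \eqref{pt}, its trace norm is at most
\[
Cn^{b+1-2d}\int_0^{2/n}x^{-2d}|\log x|^a\,dx\le Cn^b\log^an .\qedhere
\]
\end{proof}

The next lemma computes the Fisher information of one line. Its proof uses integration by parts in Heine's integral. This device is known in random matrix theory under the names of loop equations and Virasoro constraints, see \citet{AvM}. Other differential identities in the location of a singularity were obtained by \citet{CK}.

\begin{lemma}\label{l2}
For fixed $\tau\in(0,1/2)\times(0,\pi)$ and $n\to\infty$,
\[
\frac{\tr M_{10}}n\to0,\qquad\frac{\tr M_{10}^2}{2n}\to J(\nu),\qquad\frac{\tr M_{01}^2}{2n^2}\to\frac{d^2}{1-2d}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the first two limits.} If $\psi$ is bounded and $t$ is real and small, \textbf{R1} applied to $g$ and $g(1+t\psi)$ gives
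\[
n^{-1}\tr\log(\Id+tM(\psi))\to\frac1{2\pi}\int\log(1+t\psi).
\]
The left sides are analytic and uniformly bounded in a complex disc about $t=0$. By Vitali's theorem, $n^{-1}\tr M(\psi)^k\to(2\pi)^{-1}\int\psi^k$ for $k=1,2$. By \eqref{comp} and \eqref{pt}, $\|M(\psi)\|_2^2\le Cn\int\psi^2g$. Therefore, by truncation, both limits extend to $M_{10}=M(\ell_\nu)$. Since $\ell_\nu(\lambda)=4\sum_{k\ge1}k^{-1}\cos k\nu\cos k\lambda$,
\begin{equation}\label{ell}
\int\ell_\nu=0,\qquad\frac1{2\pi}\int\ell_\nu^2=8\sum_{k\ge1}\frac{\cos^2k\nu}{k^2}=2J(\nu).
\end{equation}

\emph{Step 2: two exact identities.} Let $D=D_n=\det\Sigma$, $L=\log D$ and $\phi_n=\tr M(\cos)$. Primes on $D$ and $L$ denote derivatives in $\nu$. We claim that
\begin{align}
L'\sin\nu&=(n-2d)\phi_n-2dn\cos\nu,\label{id1}\\
(1-2d)\tr M_{01}^2&=2d^2n(n-4d)+\tfrac12(L')^2+(2d-\tfrac12)L''+2d(4d-1)L'\cot\nu.\label{id2}
\end{align}
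All terms are analytic in $d<1/2$. It therefore suffices to consider $d<-1$. Then $g$ is twice continuously differentiable, which justifies the following operations.

Let $\langle\cdot\rangle$ be the expectation under the probability density proportional to
\[
\prod_{j<k}|e^{\ii\lambda_j}-e^{\ii\lambda_k}|^2\prod_{j=1}^ng(\lambda_j).
\]
Applying \textbf{R2} to $g(1+t\psi)$ and comparing the coefficients of $t$ gives $\langle\sum_j\psi(\lambda_j)\rangle=\tr M(\psi)$. For a periodic function $\xi$ with $\xi g\in C^1$, integration by parts in each variable gives
\begin{equation}\label{loop}
\Bigl\langle\sum_j(\partial_\lambda\xi+\xi\,\partial_\lambda\log g)(\lambda_j)+\sum_{j<k}(\xi(\lambda_j)-\xi(\lambda_k))\cot\frac{\lambda_j-\lambda_k}2\Bigr\rangle=0 .
\end{equation}
Put $\kappa_\pm(\lambda)=\cot((\lambda\mp\nu)/2)$. Then
\begin{gather*}
\partial_\lambda\log g=-d(\kappa_++\kappa_-),\qquad\partial_\nu\log g=d(\kappa_+-\kappa_-),\qquad L'=d\Bigl\langle\sum_j(\kappa_+-\kappa_-)(\lambda_j)\Bigr\rangle,\\
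(\kappa_++\kappa_-)\sin\lambda=2\cos\lambda+2\cos\nu+(\kappa_+-\kappa_-)\sin\nu,\qquad\kappa_+\kappa_-=-1+(\kappa_+-\kappa_-)\cot\nu .
\end{gather*}
For $\xi=\sin$, the $(j,k)$ term in \eqref{loop} equals $\cos\lambda_j+\cos\lambda_k$. This gives \eqref{id1}.

To prove \eqref{id2}, put
\[
X_1=\Bigl\langle\Bigl(\sum_j\kappa_+(\lambda_j)\Bigr)^2\Bigr\rangle,\quad X_2=\Bigl\langle\sum_j\kappa_\pm^2(\lambda_j)\Bigr\rangle,\quad X_3=\Bigl\langle\sum_j(\kappa_+\kappa_-)(\lambda_j)\Bigr\rangle=-n+\frac{L'\cot\nu}d .
\]
As $g$ is even, $X_2$ does not depend on the sign. For $\xi=\kappa_+$ we have $\partial_\lambda\xi=-(1+\kappa_+^2)/2$, and the $(j,k)$ term in \eqref{loop} equals $-1-\kappa_+(\lambda_j)\kappa_+(\lambda_k)$. Hence
\[
X_1+2dX_2+2dX_3+n^2=0 .
\]
Next, move the singularity at $\nu$ to $\nu+t$ and keep the one at $-\nu$ fixed. By rotation invariance, Heine's integral becomes $D(\nu+t/2)$. Its second derivative at $t=0$ gives
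\[
\frac{D''}{4D}=d^2X_1+\frac d2(n+X_2).
\]
Finally, $\partial_\nu^2g/g=d^2(\kappa_+-\kappa_-)^2+\frac d2(2+\kappa_+^2+\kappa_-^2)$, so that
\[
\tr M_{02}=d(1+2d)X_2-2d^2X_3+dn .
\]
Eliminating $X_1$ and $X_2$ from these three equations, we get
\[
(1-2d)\tr M_{02}=2d^2n(n-1)+\frac{D''}{2D}+2d^2(4d-1)X_3 .
\]
This is \eqref{id2}, because $D''/D=L''+(L')^2$ and $L''=\tr M_{02}-\tr M_{01}^2$.

\emph{Step 3: the third limit.} Let $0<d<1/2$, and let $\Phi_n$ be the monic orthogonal polynomial for $g$. Its coefficients are real, and $\Phi_n(z)=z^n-\phi_nz^{n-1}+\dots$ by \textbf{R2}. The function
\[
z^n\Phi_n(1/z)(1-2z\cos\nu+z^2)^{-d}=1+(2d\cos\nu-\phi_n)z+\dots
\]
belongs to the Hardy space $H^2$ and has squared norm $D_{n+1}/D_n$. Thus
\[
(\phi_n-2d\cos\nu)^2\le D_{n+1}/D_n-1 .
\]
By \textbf{R1} and \eqref{ell}, the right side decreases to zero. By Dini's theorem the convergence is locally uniform in $\nu$. Hence \eqref{id1} gives $L'=o(n)$ locally uniformly.

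By Lemma~\ref{l1}, $L'''=\tr M_{03}-3\tr M_{02}M_{01}+2\tr M_{01}^3=O(n^3)$ locally uniformly. Taylor's formula for $L'$ with step $\epsilon/n$ gives $|L''|\le o(n^2)/\epsilon+C\epsilon n^2$ for every $\epsilon>0$. Therefore $L''=o(n^2)$, and the third limit follows from \eqref{id2}.
\end{proof}

For positive definite matrices $A$ and $A_0$, let $\rho(A,A_0)$ be the oscillation of $\log(\mathbf x^*A\mathbf x/\mathbf x^*A_0\mathbf x)$ over $\mathbf x\ne0$. It is the length of the range of the logarithms of the eigenvalues of $A_0^{-1}A$, and it satisfies the triangle inequality.

\begin{lemma}\label{l3}
Fix $\tau_0=(d_0,\nu_0)$ in the interior of $\mathcal K$. For large $n$ and all $\tau\in\mathcal K$,
\[
c\log(1+n|\nu-\nu_0|)\le\rho(\Sigma_n(\tau),\Sigma_n(\tau_0))+C|d-d_0|\log n .
\]
\end{lemma}

\begin{proof}
Since $|\partial_d\log\mathbf x^*\Sigma\mathbf x|\le\|M_{10}\|\le C\log n$, we may assume $d=d_0$. Write $\nu=\nu_0+y/n$, denote the corresponding value of $\rho$ by $\rho_n(y)$, and put
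\[
\psi_n(x,y)=\log\Bigl(\frac{n^{-2d}}{2\pi}\int F_n(\nu_0+x/n-\lambda)\,g_{(d,\nu_0+y/n)}(\lambda)\,d\lambda\Bigr).
\]
This is the logarithm of $n^{-1-2d}\mathbf e^*\Sigma\mathbf e$ with $\mathbf e=\mathbf e(\nu_0+x/n)$. Hence, for all $x$ and $x'$,
\begin{equation}\label{osc}
\rho_n(y)\ge|\psi_n(x,y)-\psi_n(x,0)-\psi_n(x',y)+\psi_n(x',0)| .
\end{equation}
Taking $x=y$, $x'=0$ and using \eqref{fej}, we get $\rho_n(y)\ge4d\log(1+|y|)-C$. This proves the lemma for $|y|$ larger than some constant $y_0$.

It remains to show that $\rho_n(y)\ge c|y|$ for $|y|\le y_0$ and large $n$. Outside a fixed neighbourhood of $\nu_0$ the Fej\'er kernel in $\psi_n$ is $O(1/n)$. Inside it, substitute $\lambda=\nu+u/n$. Dominated convergence gives $\psi_n(x,y)\to\psi(x-y)$, where
\[
\psi(x)=\log\Bigl(\frac{(2\sin\nu_0)^{-2d}}{2\pi}\int_{\mathbb R}\frac{4\sin^2((x-u)/2)}{(x-u)^2}|u|^{-2d}\,du\Bigr).
\]
The function $\psi$ is even, and tends to $-\infty$ at infinity by \eqref{fej}. By Lemma~\ref{l1}, $\partial_y\psi_n$ and $\partial_y^2\psi_n$ are uniformly bounded. By the Arzel\`a--Ascoli theorem, $\psi\in C^1$ and, for each $x$, the convergence holds in $C^1[-y_0,y_0]$.

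Suppose that $\rho_n(y_n)/|y_n|\to0$ along a subsequence on which $y_n\to y$. If $y\ne0$, then \eqref{osc} shows that $\psi(x-y)-\psi(x)$ is constant in $x$. It vanishes at $x=y/2$, so $\psi$ is periodic. If $y=0$, then \eqref{osc} shows that $\psi'$ is constant. It is odd, so $\psi$ is constant. Both conclusions contradict $\psi(\infty)=-\infty$.
\end{proof}

\begin{lemma}\label{l4}
For every $p>0$ there is $C$ such that $EZ^{1/2}(h)\le C(1+|h|)^{-p}$ for all $h\in\mathcal H$, provided that $\min_in_i$ is sufficiently large.
\end{lemma}

\begin{proof}
Let $\bth=\bth_0+\mathsf R^{-1}h$ and $H=-\log EZ^{1/2}(h)$. If $e^{x_j}$ are the eigenvalues of $A_0^{-1}A$, then minus the logarithm of the Hellinger affinity of $\mathcal N(0,A)$ and $\mathcal N(0,A_0)$ equals
\begin{equation}\label{hell}
\frac12\sum_j\log\cosh\frac{x_j}2\ \ge\ \frac14\sum_j\tanh^2\frac{x_j}2\ \ge\ \frac{\|A-A_0\|_2^2}{4\|A+A_0\|^2}.
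\end{equation}
The last inequality holds because $\tanh(x_j/2)$ are the eigenvalues of $(A+A_0)^{-1}(A-A_0)$.

\emph{Step 1: separation at the scale $N^{-1/2}$.} Apply to the data the filter
\[
\prod_i(1-2\cos\nu_i\,B_i+B_i^2)(1-2\cos\nu_{i0}\,B_i+B_i^2).
\]
Its squared gain is $q_{\bth}(\bl)=\prod_i(2\cos\lambda_i-2\cos\nu_i)^2(2\cos\lambda_i-2\cos\nu_{i0})^2$. The filtered field is observed on a rectangle with sides $n_i-4$. Its spectral densities $q_{\bth}f_{\bth}$ and $q_{\bth}f_{\bth_0}$ under the two laws are bounded uniformly on $\Theta$. So are the operator norms of its covariance matrices. A transformation of the data cannot decrease the affinity. Put $G_{\bth}=q_{\bth}(f_{\bth}-f_{\bth_0})$. Then \eqref{hell} gives, for each fixed $K$ and large $\min_in_i$,
\[
H\ge cN\sum_{|\bt|\le K}|\hat G_{\bth}(\bt)|^2 .
\]
For some $K$ the last sum is at least $|\bth-\bth_0|^2/K$ on $\Theta$. To see this, note that $G_{\bth}(\bl)$ and its gradient in $\bth$ are jointly continuous, because $2-2d_i>1$. If no such $K$ existed, compactness would give either $G_{\bth}\equiv0$ for some $\bth\ne\bth_0$, or a unit vector $\mathbf x$ with $\mathbf x\cdot\nabla_{\bth}\log f_{\bth_0}=0$ almost everywhere. The first is impossible, since $f_{\bth}$ determines its singularities, their exponents and $s$. The second is impossible, since the functions $1$, $\ell_{\nu_{i0}}(\lambda_i)$ and $(\cos\lambda_i-\cos\nu_{i0})^{-1}$, $i=1,\dots,r$, are linearly independent. Thus
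\begin{equation}\label{coarse}
H\ge cN|\bth-\bth_0|^2 .
\end{equation}

\emph{Step 2: separation of the locations.} Fix $i$ and put $\rho_i=\rho(\Sigma_{n_i}(\tau_i),\Sigma_{n_i}(\tau_{i0}))$. By \eqref{kron}, the logarithms of the eigenvalues of $V(\bth_0)^{-1}V(\bth)$ split into $m_i$ groups, each with a range of length $\rho_i$. Each group contains a number of modulus at least $\rho_i/2$. The first expression in \eqref{hell} therefore gives $H\ge cm_i\min(\rho_i,\rho_i^2)$. By \eqref{coarse}, also $H\ge cm_i(d_i-d_{i0})^2\log^2n_i$. For $x=\log(1+y)$ and $y\ge0$ we have $\min(x,x^2)\ge c\log(1+y^2)$. Hence Lemma~\ref{l3} yields
\[
H\ge cm_i\log\bigl(1+n_i^2(\nu_i-\nu_{i0})^2\bigr)=cm_i\log(1+h_{\nu_i}^2/m_i),
\]
where $h_{\nu_i}$ is the coordinate of $h$ that corresponds to $\nu_i$.

The function $m\mapsto m\log(1+x/m)$ is increasing and is at most $x$. Together with \eqref{coarse}, this gives $H\ge cm\log(1+\max_jh_j^2/m)$ for every $m\le\min_im_i$, with $c$ independent of $m$. As $r\ge2$, we have $\min_im_i\to\infty$. It remains to fix $m\ge p/(2c)$.
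\end{proof}

For Theorem~\ref{th2} we have to control the large lags in $I_T^*$. In the next two lemmas the parameters take their true values. For a $T\times T$ matrix $A$ put $\|A\|_\Sigma=\|\Sigma^{1/2}A\Sigma^{1/2}\|_2$. Let $K_x$ be the matrix with entries $e^{\ii(j-k)x}/(T-j+k)$ for $0\le k<j<T$ and zeros elsewhere.

\begin{lemma}\label{l5}
We have $\|K_x\|_\Sigma\le Cg(x)\log^2T$ and $E\int|I_T^*|\le C\log^4T$.
\end{lemma}

\begin{proof}
Let $p(z)=\sum_{l=1}^{T-1}z^l/l$, $z=e^{\ii(\lambda-x)}$ and $z'=e^{\ii(\mu-x)}$. Grouping the entries of $K_x$ by $l=T-j+k$ gives
\[
|\mathbf e(\lambda)^*K_x\mathbf e(\mu)|=\Bigl|\frac{p(z)-p(z')}{z-z'}\Bigr| .
\]
On the closed unit disc, $|p|\le C\log T$ and $|p'(\zeta)|\le\min(T,2/|1-\zeta|)$. So the quotient is at most $T$. Let $u=\max(|1-z|,|1-z'|)$. If $|z-z'|\le u/2$, the bound on $p'$ shows that the quotient is at most $4/u$. Otherwise, the bound on $p$ shows that it is at most $C\log T/u$. In all cases its square is at most
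\[
\frac{C\log^2T}{(|1-z|+1/T)(|1-z'|+1/T)} .
\]
The first assertion now follows from \eqref{fej} and the identity
\[
\|K_x\|_\Sigma^2=(2\pi)^{-2}\iint|\mathbf e(\lambda)^*K_x\mathbf e(\mu)|^2g(\lambda)g(\mu)\,d\lambda\,d\mu .
\]

Put $Q_x=K_x+K_x^*+\Id/T$. Then $\|Q_x\|_\Sigma\le Cg(x)\log^2T$, since $\|\Sigma\|_2\le CT$. The Dirichlet kernel is at most $C/(|y|+1/T)$ in modulus, so \eqref{fej} also gives
\[
|\tr\Sigma Q_x|=\Bigl|\sum_{|t|<T}\hat g(t)e^{\ii tx}\Bigr|\le Cg(x)\log T .
\]
As $I_T^*(\bl)=(2\pi)^{-2}\mathbf Y^\top(Q_{\lambda_1}\otimes Q_{\lambda_2})\mathbf Y$, \eqref{kron} and \textbf{R4} imply $E|I_T^*(\bl)|\le Cf(\bl)\log^4T$. This is integrable.
\end{proof}

\begin{lemma}\label{l6}
Let $\varphi$ be a real linear combination of $w$ and the two components of $w\bell$, and let $v^2=8\pi^2\int f^2\varphi^2$. Then the series \eqref{bias} converges absolutely, and
\[
T\int(I_T-f)\varphi\toD\mathcal N(b(\varphi),v^2),\qquad T\int(I^*_T-f)\varphi\toD\mathcal N(0,v^2).
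\]
\end{lemma}

\begin{proof}
The function $\varphi$ is a linear combination of products $\omega_1(\lambda_1)\omega_2(\lambda_2)w_0(\bl)$, where $\omega_i(\lambda)=|\lambda^2-\nu_i^2|^{a_i}\ell_{\nu_i}(\lambda)^{k_i}$ and $k_i\in\{0,1\}$. Write $g_i=g_{\tau_i}$. Since $a_i>1$, each $\omega_i$ is an even Lipschitz function on the circle, its derivative has bounded variation, and $\omega_ig_i$ is bounded.

\emph{Step 1: fluctuations of $I_T$.} We use an operator form of Bartlett's reduction to white noise. Identify $\ell_2(\mathbb Z)$ with $L_2(d\lambda/2\pi)$, and let $\Pi$ be the projection onto the coordinates $0,\dots,T-1$. By \eqref{avg}, $g_i$ satisfies the condition of \textbf{R3}. Hence the operators $R_i=g_i^{1/2}\Pi g_i^{-1/2}$, which have rank $T$, are bounded uniformly in $T$. Computing with their kernels, we get
\[
\|R_i-\Pi\|_2^2=\frac T{(2\pi)^2}\int F_T(y)\int\frac{\bigl(g_i^{1/2}(\lambda+y)-g_i^{1/2}(\lambda)\bigr)^2}{g_i(\lambda)}\,d\lambda\,dy=o(T),
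\]
because $1/g_i$ is bounded and translation is continuous in $L_2$. Therefore $R=R_1\otimes R_2$ and $\Pi_2=\Pi\otimes\Pi$ satisfy $\|R-\Pi_2\|_2=o(T)$.

Represent $Y$ as a moving average of standard Gaussian white noise with transfer function $2\pi f^{1/2}$. Then $T^2\int I_T\varphi=\sum_{\bs,\bt}\hat\varphi(\bs-\bt)Y_{\bs}Y_{\bt}$ is the quadratic form in this noise with operator $R\psi R^*$, where $\psi=(2\pi)^2f\varphi$ is bounded. We have
\[
\|R\psi R^*-\Pi_2\psi\Pi_2\|_2=o(T),\qquad\|\Pi_2\psi\Pi_2\|\le C,\qquad\frac2{T^2}\|\Pi_2\psi\Pi_2\|_2^2\to2\sum_{\bt}|\hat\psi(\bt)|^2=v^2 .
\]
By \textbf{R4}, $T\int(I_T-EI_T)\varphi\toD\mathcal N(0,v^2)$.

\emph{Step 2: fluctuations of $I_T^*-I_T$.} Since $w_0\in C^2$, there is a finite signed measure $\mu$ on $[-\pi,\pi]^2$ such that $w_0(\bl)=\mu([-\pi,\lambda_1]\times[-\pi,\lambda_2])$. Thus $\varphi$ is a signed mixture, of finite total mass, of products $\beta_1(\lambda_1)\beta_2(\lambda_2)$ with $\beta_i=\omega_i1_{[x_i,\pi]}$. These functions have bounded variation on the circle, and uniformly in $x_i$
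\[
|\beta_i|g_i\le C,\qquad\int g_i\,|d\beta_i|\le C .
\]
Let $A_i$ and $\tilde A_i$ be the matrices with entries $\hat\beta_i(j-k)$ and $T\hat\beta_i(j-k)/(T-|j-k|)$. Then $\|A_i\|_\Sigma=\|R_i(\beta_ig_i)R_i^*\|_2\le C\sqrt T$. Since $t\hat\beta_i(t)=\frac{\ii}{2\pi}\int e^{\ii ty}d\beta_i(y)$, we have
\[
\tilde A_i-A_i=\frac{\ii}{2\pi}\int(K_y-K_y^*)\,d\beta_i(y).
\]
By Lemma~\ref{l5}, $\|\tilde A_i-A_i\|_\Sigma\le C\log^2T$. By \eqref{kron} and \textbf{R4}, the variable
\[
T\int(I_T^*-I_T)\beta_1\beta_2=T^{-1}\mathbf Y^\top(\tilde A_1\otimes\tilde A_2-A_1\otimes A_2)\mathbf Y
\]
has standard deviation at most $CT^{-1/2}\log^2T$. By Minkowski's inequality, the same bound holds for $T\int(I_T^*-I_T)\varphi$.

\emph{Step 3: the means.} We have
\begin{equation}\label{means}
E\int I_T^*\varphi=\sum_{|t_1|,|t_2|<T}\hat\varphi(\bt)\gamma(\bt),\qquad
E\int I_T\varphi=\sum_{\bt}\hat\varphi(\bt)\gamma(\bt)\prod_{i=1}^2\Bigl(1-\frac{|t_i|}T\Bigr)_+ .
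\end{equation}
The functions $\gamma$ and $f$ are even in each variable. So \eqref{means}, $\int f\varphi$ and $b(\varphi)$ do not change if $w_0$ is averaged over the sign changes of its arguments. We may therefore assume that $w_0$ is even in each variable.

Write $[t]=1+|t|$. Splitting the integral at $\delta=1/|t|$ and integrating by parts gives $|\hat g_i(t)|\le C[t]^{2d_i-1}$. We claim that
\begin{equation}\label{summ}
\sum_{\bt}\varrho(\bt)|\hat\varphi(\bt)|<\infty,\qquad\text{where }\varrho(\bt)=([t_1]+[t_2])[t_1]^{2d_1-1}[t_2]^{2d_2-1}.
\end{equation}
We have $|\hat\omega_i(t)|\le C[t]^{-2}$ and $\varrho(\bt+\bs)\le\varrho(\bt)[s_1]^\alpha[s_2]^\alpha$, with $\alpha=\max_i\max(2d_i,1-2d_i)<1$. Hence multiplication by $\omega_1\omega_2$ preserves \eqref{summ}, and it suffices to prove \eqref{summ} for $w_0$.

By symmetry, consider $|t_2|\le|t_1|$. Integrate by parts twice in $\lambda_1$. The only boundary term is a multiple of $\partial_1w_0(\pi,\lambda_2)$, which is a $C^1$ function of $\lambda_2$. Since $\partial_1^2w_0\in L_2$, we obtain
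\[
|\hat w_0(\bt)|\le[t_1]^{-2}(\xi_{\bt}+C[t_2]^{-1}),\qquad\sum\xi_{\bt}^2<\infty .
\]
By the Cauchy--Schwarz inequality, the sum of $\varrho|\hat w_0|$ over this region is at most
\[
C\Bigl(\sum_{t_1}[t_1]^{4d_1-3}\Bigr)^{1/2}+C\sum_{\bt}[t_1]^{2d_1-2}[t_2]^{2d_2-2}<\infty .
\]
This proves \eqref{summ}, and with it the absolute convergence of \eqref{bias}.

By Fej\'er's theorem $EI_T\to f$ in $L_1$, so $\sum_{\bt}\hat\varphi(\bt)\gamma(\bt)=\int f\varphi$. Dominated convergence in \eqref{means} now gives $T\int(EI_T^*-f)\varphi\to0$ and $T\int(EI_T-f)\varphi\to b(\varphi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
(a) Let $k=2r+1$, and let $\mathsf B_j(\bth)=\mathsf R_{jj}^{-1}V^{-1/2}(\partial_{\theta_j}V)V^{-1/2}$, $j=1,\dots,k$. For a matrix $M$ of order $n_i$, write $M^{(i)}$ for its Kronecker product with the identity matrices on the other axes. Then $\|M^{(i)}\|_2=\sqrt{m_i}\|M\|_2$. The matrices $\mathsf B_j$ that correspond to $s$, $d_i$ and $\nu_i$ are
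\[
N^{-1/2}\Id,\qquad N^{-1/2}M_{10}^{(i)},\qquad(Nn_i)^{-1/2}M_{01}^{(i)} .
\]
By Lemma~\ref{l1}, uniformly on $\Theta$,
\begin{equation}\label{Bj}
\|\mathsf B_j\|_2\le C,\qquad\|\mathsf B_j\|\le C(\min_im_i)^{-1/2}\to0 .
\end{equation}

At $\bth_0$ we have $\frac12\tr\mathsf B_j\mathsf B_l\to\mathcal I_{jl}$. For $j=l$ this follows from Lemma~\ref{l2}. For the pair $(d_i,\nu_i)$, the trace is at most $n_i^{-3/2}\|M_{10}\|\|M_{01}\|_1\le Cn_i^{-1/2}\log^2n_i$ in modulus. Every other off-diagonal trace is a product of one or two of the numbers $n_i^{-1}\tr M_{10}$ and $n_i^{-3/2}\tr M_{01}$, which tend to zero. Put $\boldsymbol\xi=V(\bth_0)^{-1/2}\mathbf Y$ and
\[
\Delta_j=\tfrac12\bigl(\boldsymbol\xi^\top\mathsf B_j(\bth_0)\boldsymbol\xi-\tr\mathsf B_j(\bth_0)\bigr).
\]
By \textbf{R4} and the Cram\'er--Wold device, $\Delta\toD\mathcal N(0,\mathcal I)$.

Fix $h$, let $\bth=\bth_0+\mathsf R^{-1}h$, and put
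\[
\mathsf E_i=\Sigma_{n_i}(\tau_{i0})^{-1/2}\Sigma_{n_i}(\tau_i)\Sigma_{n_i}(\tau_{i0})^{-1/2}-\Id .
\]
By Lemma~\ref{l1}, along the segment from $\tau_{i0}$ to $\tau_i$ each function $\log\mathbf x^*\Sigma\mathbf x$ changes by at most $Cm_i^{-1/2}$. Thus $\|\mathsf E_i\|\to0$, and $\Sigma\le C\Sigma_{n_i}(\tau_{i0})$ on the segment. Taylor's formula and Lemma~\ref{l1} give
\[
\bigl\|\mathsf E_i-(d_i-d_{i0})M_{10}-(\nu_i-\nu_{i0})M_{01}\bigr\|_2\le C\,\frac{\sqrt{n_i}+\sqrt{n_i}\log n_i+n_i}N\le\frac C{m_i}.
\]
Hence $\mathsf E_i^{(i)}$ differs from its linear part by $O(m_i^{-1/2})$ in Hilbert--Schmidt norm. In particular, $\|\mathsf E_i^{(i)}\|_2\le C$. Now expand the product in
\[
\mathsf B:=V(\bth_0)^{-1/2}V(\bth)V(\bth_0)^{-1/2}-\Id=e^{s-s_0}\prod_i(\Id+\mathsf E_i^{(i)})-\Id
\]
and use $\|AA'\|_2\le\|A\|\|A'\|_2$. We get $\|\mathsf B\|\to0$ and $\|\mathsf B-\sum_jh_j\mathsf B_j(\bth_0)\|_2\to0$. Consequently,
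\begin{align*}
\log Z(h)&=\tfrac12\boldsymbol\xi^\top\mathsf B(\Id+\mathsf B)^{-1}\boldsymbol\xi-\tfrac12\tr\log(\Id+\mathsf B)\\
&=\tfrac12(\boldsymbol\xi^\top\mathsf B\boldsymbol\xi-\tr\mathsf B)-\tfrac14\tr\mathsf B^2+o_P(1)=h^\top\Delta-\tfrac12h^\top\mathcal Ih+o_P(1).
\end{align*}

(b) We follow the scheme of \citet{IH}. Put $\zeta=Z^{1/(4k)}$. For $\bth=\bth_0+\mathsf R^{-1}h$, the derivative $\partial_{h_j}\log Z(h)$ is, under $P_{\bth}$, a centred quadratic form in a standard Gaussian vector with matrix $\mathsf B_j(\bth)/2$. By \eqref{Bj} and \textbf{R4}, uniformly in $h\in\mathcal H$,
\begin{equation}\label{sob}
E\zeta^{4k}(h)=1,\qquad E|\nabla\zeta(h)|^{4k}=(4k)^{-4k}E_{\bth}|\nabla\log Z(h)|^{4k}\le C .
\end{equation}
Partition $\mathcal H$ into boxes $Q$ with sides between $1$ and $2$. By \textbf{R5}, the Cauchy--Schwarz inequality, \eqref{sob} and Lemma~\ref{l4}, for every $p$,
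\[
E\sup_QZ^{1/2}\le C\Bigl(\int_QEZ^{1/2}(h)\,dh\Bigr)^{1/2}\bigl(E\|\zeta\|_{W^{1,2k}(Q)}^{2k}\bigr)^{1/2}\le C(1+\operatorname{dist}(0,Q))^{-p/2}.
\]
The point $\hat h=\mathsf R(\hat{\bth}-\bth_0)$ maximizes $Z$ on $\mathcal H$, so $Z(\hat h)\ge Z(0)=1$. Markov's inequality and summation over the boxes give $P(|\hat h|>x)\le Cx^{k-p/2}$ for $p>2k$, $x\ge1$ and large $\min_in_i$. Thus every moment of $\hat h$ is eventually bounded.

By \eqref{sob} and \textbf{R5}, the processes $\zeta$ are tight in the space of continuous functions on any fixed box. Hence the expansion in (a) holds uniformly on such boxes. Its quadratic part is strictly concave with maximizer $\mathcal I^{-1}\Delta$, and both $\hat h$ and $\Delta$ are tight. Therefore $\hat h=\mathcal I^{-1}\Delta+o_P(1)$. The moments converge by uniform integrability.

(c) This follows from (a), (b) and \textbf{R6}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
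Let $I$ stand for $I_T$ or $I_T^*$, and let $\bnu$ range over a small closed neighbourhood of $\bnu_0$. Since $a_i>1$, the functions $w_{\bnu}$ and $w_{\bnu}\bell_{\bnu}$ are Lipschitz in $\bnu$, uniformly in $\bl$. The derivatives of $w_{\bnu}e^{\bd_0\cdot\bell_{\bnu}}$ and $w_{\bnu}\bell_{\bnu}e^{\bd_0\cdot\bell_{\bnu}}$ in $\nu_i$ are at most
\[
C\delta_i^{a_i-1-2d_{i0}}(1+|\log\delta_i|),\qquad\delta_i=\bigl||\lambda_i|-\nu_i\bigr|,
\]
and these bounds have uniformly bounded integrals. Hence $\nabla\Lambda_{\bnu}(\bd_0)$ is Lipschitz in $\bnu$, and
\[
\sup_{\bl}\bigl(|w_{\bnu}-w|+|\bphi_{\bnu}-\bphi|\bigr)\le C|\bnu-\bnu_0| .
\]
By Lemma~\ref{l5} and the equality $E\int I_T=\gamma(\boldsymbol0)$, we have $\int|I|=O_P(\log^4T)$. Using Lemma~\ref{l6} for $w$, we obtain
\[
\int Iw_{\tilde{\bnu}}=\int fw+o_P(1),\qquad\int I\bphi_{\tilde{\bnu}}=\int I\bphi+o_P(T^{-1}).
\]
The definition of $\Lambda$ gives $\int f\bphi=0$. By Lemma~\ref{l6} and the Cram\'er--Wold device,
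\begin{equation}\label{score}
T\int I_T^*\bphi\toD\mathcal N_2(0,\mathbf A),\qquad T\int I_T\bphi\toD\mathcal N_2(b(\bphi),\mathbf A).
\end{equation}

The contrast equals
\[
\bigl(\Lambda_{\tilde{\bnu}}(\bd)-\bd\cdot\nabla\Lambda_{\tilde{\bnu}}(\bd_0)\bigr)\int Iw_{\tilde{\bnu}}-\bd\cdot\int I\bphi_{\tilde{\bnu}} .
\]
The Hessian $\nabla^2\Lambda_{\bnu}(\bd)$ is the covariance matrix of $\bell_{\bnu}$ under the density $w_{\bnu}\Psi_{\bnu,\bd}$. It is positive definite and jointly continuous in $\bnu$ and $\bd\in[0,1/2]^2$. So, with probability tending to one, the Hessian of the contrast is at least $c\,\Id$ on $[0,1/2]^2$. The gradient of the contrast at $\bd_0$ is $-\int I\bphi_{\tilde{\bnu}}=O_P(T^{-1})$. Its minimizer $\tilde{\bd}$ is therefore within $O_P(T^{-1})$ of $\bd_0$, and is an interior point with probability tending to one. The first-order condition gives
\[
T(\tilde{\bd}-\bd_0)=\mathbf S^{-1}\,T\int I\bphi+o_P(1).
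\]
Both assertions follow from \eqref{score}.
\end{proof}

\section{An example of the edge effect}
We show that the bias in Theorem~\ref{th2}(b) can be positive for every $\bd_0=(d_1,d_2)\in(0,1/2)^2$. Take $\nu_{10}=\nu_{20}=\pi/2$ and write $g_\alpha(\lambda)=|2\cos\lambda|^{-2\alpha}$ for $\alpha<1/2$. The weight $w(\bl)=g_{-1}(\lambda_1)g_{-1}(\lambda_2)$ has the form \eqref{weight} with $a_1=a_2=2$. The odd Fourier coefficients of $g_\alpha$ vanish. In terms of Pochhammer symbols, the even ones are
\[
\hat g_\alpha(\pm2k)=(-1)^k\mu(\alpha)\frac{(\alpha)_k}{(1-\alpha)_k},\qquad\mu(\alpha)=\frac{\Gamma(1-2\alpha)}{\Gamma^2(1-\alpha)} .
\]
Let $x_k=(\alpha)_k(\beta)_k/((1-\alpha)_k(1-\beta)_k)$ and $y_k=(k-\alpha)(k-\beta)x_k$. Then $y_{k+1}-y_k=2(\alpha+\beta)kx_k$, and $y_k\to0$ if $\alpha+\beta<0$. In that case the sum telescopes:
\[
\sum_{t\in\mathbb Z}|t|\,\hat g_\alpha(t)\hat g_\beta(t)=-\frac{2\alpha\beta\,\mu(\alpha)\mu(\beta)}{\alpha+\beta}.
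\]

The first component of $\bphi$ is
\[
\varphi_1(\bl)=\mu(d_1-1)\,g_{-1}(\lambda_2)\,\frac{\partial}{\partial\beta}\frac{g_\beta(\lambda_1)}{\mu(d_1+\beta)}\Big|_{\beta=-1}.
\]
Since $\int g_{d_1}(\lambda_1)\varphi_1(\bl)\,d\lambda_1=0$, the part of \eqref{bias} with $|t_2|$ vanishes. The Fourier coefficients of $g_\beta$ and $\partial_\beta g_\beta$ are $O(t^{-2})$ uniformly near $\beta=-1$, so the remaining series can be differentiated termwise. We obtain
\[
b(\varphi_1)=2\sigma_\varepsilon^2d_1\,\mu(d_1)\mu(d_1-1)\mu(d_2-1)\,\frac{\partial}{\partial\beta}\frac{q(\beta)}{q(\beta+d_1)}\Big|_{\beta=-1},
\]
where
\[
q(\beta)=-\beta\mu(\beta)=\frac{4^{-\beta}\,\Gamma(1/2-\beta)}{\sqrt\pi\,\Gamma(-\beta)},\qquad\beta<0 .
\]
The trigamma function is strictly decreasing, so $\log q$ is strictly concave. Hence $b(\varphi_1)>0$, and likewise $b(\varphi_2)>0$. Here $\mathbf S$ is diagonal with positive diagonal entries. Thus the uncorrected estimator has a positive asymptotic bias in both exponents, of the same order as its standard deviation.

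\section{Directions for future research}
Both theorems assume Gaussian noise, and Lemma~\ref{l4} and \eqref{sob} use the likelihood in an essential way. For non-Gaussian linear fields the rate of $\hat{\bnu}$ would need a different proof. Theorem~\ref{th1} does not cover the boundary values $\nu_i\in\{0,\pi\}$, where two singularities merge, or $d_i=0$, where $\nu_i$ is not identified. It would also be of interest to allow a non-separable short-memory factor in the spectral density, for which the factorization \eqref{kron} is lost.

\section*{Appendix}
The following classical results are used in Section~4. In \textbf{R1}--\textbf{R3}, $g$ is an integrable and almost everywhere positive function on the circle, and $D_n=\det(\hat g(j-k))_{j,k=0}^{n-1}$.

\begin{description}
\item[R1.] (Szeg\H{o}; see \citealp{Simon}.) If $\log g\in L_1$, then $D_{n+1}/D_n$ decreases to $\exp(\frac1{2\pi}\int\log g)$. In particular, $n^{-1}\log D_n\to\frac1{2\pi}\int\log g$.

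\item[R2.] (Heine; see \citealp{Simon}.) We have
\[
D_n=\frac1{n!(2\pi)^n}\int\prod_{j<k}|e^{\ii\lambda_j}-e^{\ii\lambda_k}|^2\prod_{j=1}^ng(\lambda_j)\,d\bl ,
\]
and this identity holds for integrable $g$ of any sign. The monic orthogonal polynomial $\Phi_n(z)$ for $g$ is the mean of $\prod_j(z-e^{\ii\lambda_j})$ under the normalized integrand, and $\frac1{2\pi}\int|\Phi_n(e^{\ii\lambda})|^2g(\lambda)\,d\lambda=D_{n+1}/D_n$.

\item[R3.] (\citealp{HMW}.) If $|\mathcal A|^{-2}\int_{\mathcal A}g\int_{\mathcal A}g^{-1}$ is bounded over all arcs $\mathcal A$, then the conjugation operator is bounded on $L_2(g)$. Hence the Fourier projections onto intervals of integers are uniformly bounded on $L_2(g)$.

\item[R4.] Let $\boldsymbol\xi$ be a standard Gaussian vector and $X=\boldsymbol\xi^\top A\boldsymbol\xi-\tr A$. Then $E|X|^p\le C_p\|A\|_2^p$ for $p\ge1$. If $A$ is real and symmetric, then $EX^2=2\|A\|_2^2$. If, moreover, $\|A\|\to0$ and $2\|A\|_2^2\to v^2$, then $X\toD\mathcal N(0,v^2)$. After diagonalization these statements follow from Rosenthal's inequality and Lyapunov's theorem. They also hold for finite-rank operators and Gaussian white noise.

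\item[R5.] (Gagliardo--Nirenberg and Rellich--Kondrachov; see \citealp{Adams}.) For a box $Q\subset\mathbb R^k$ the embedding $W^{1,2k}(Q)\subset C(Q)$ is compact, and
\[
\sup_Q|\zeta|\le C\|\zeta\|_{L_{2k}(Q)}^{1/2}\|\zeta\|_{W^{1,2k}(Q)}^{1/2}.
\]
One constant serves all boxes with sides between $1$ and $2$.

\item[R6.] (H\'ajek and Le Cam; see \citealp[Chapter~II]{IH}, and \citealp[Chapter~8]{vdV}.) Suppose that the expansion in Theorem~\ref{th1}(a) holds with a non-singular $\mathcal I$. Then the lower bound in Theorem~\ref{th1}(c) holds, and the limit law of every regular estimator is the convolution of $\mathcal N(0,\mathcal I^{-1})$ with a probability measure. An estimator with $\mathsf R(\hat{\bth}-\bth_0)=\mathcal I^{-1}\Delta+o_P(1)$ is regular with limit law $\mathcal N(0,\mathcal I^{-1})$, that is, best regular.
\end{description}

\end{document}
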